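# SHORT PROOFS OF THE MAX FORMULA AND OF A CORRECTED KUHN-TUCKER THEOREM FOR ORDER LIPSCHITZ OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reiland's theorem on the generalized gradient of an order Lipschitz mapping, from a Banach space to a locally convex order complete vector lattice with closed normal cone, is proved directly and without its regularity hypothesis. The key step is that a minimal convex mapping vanishing at the origin is linear. His Kuhn-Tucker theorem then follows by separation, provided that closedness is understood in the weak\* sense and the multiplier cone is convex. The published statement omits this convexity and is false without it. For inequality constraints, convexity follows from the other hypotheses.

*Mathematics subject classification*: Primary 49J52, Secondary 46A22, 90C48.

## 1. Introduction and summary

Optimization problems with operator constraints call for subgradients of mappings whose values lie in an ordered vector space. Valadier [14] developed such a theory for convex mappings. After Clarke's work on real Lipschitz functions (see [1]), nonconvex vector-valued theories were given by Kusraev [8], Thibault [13], Papageorgiou [9] and Reiland [10, 11]. The paper [10] has two principal results. Its Theorem 1 describes the generalized gradient of a regular order Lipschitz mapping and recovers the generalized directional derivative from it as a maximum. Its Theorem 2 is a nonsmooth version of Guignard's Kuhn-Tucker conditions [4].

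We prove the first theorem in full, with regularity removed, from Zorn's lemma and Tychonoff's theorem. In [10] it is deduced from two results of Valadier. Its substance is the Hahn-Banach-Kantorovich theorem on linear minorants, which we prove rather than quote. The usual proof of that theorem extends an operator one dimension at a time. The shortest earlier proof known to us uses the method of König [7] and Simons [12]. One takes a minimal *sublinear* mapping $q$ and compares it with

$$x\mapsto \inf_{t\ge 0}\,[q(x+tz)-tq(z)],$$

which must first be shown to be well defined and sublinear. We keep their idea of minimality but work with *convex* mappings that vanish at the origin. This class is stable under passing from $q$ to $t^{-1}q(t\,\cdot)$ or to $q(z+\cdot)-q(z)$. The first substitution gives homogeneity, and the second gives both additivity and the max formula. Neither an extension step nor an auxiliary infimum is needed. We know of no earlier source for this variant, although so elementary an argument may have been noticed before.

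The second theorem cannot be proved exactly as printed, because it fails in the plane (Example 1). Its proof in [10] treats a certain multiplier cone as weak\* closed and convex, whereas the statement assumes only that it is closed. We prove the theorem with the properties that its original proof uses, and show that convexity need not be assumed for inequality constraints. One separation argument replaces both Hiriart-Urruty's dual optimality condition [5, Theorem 8] and Guignard's formula for the polar of an intersection, which are quoted in [10]. This use of separation is classical in multiplier theory; for related Kuhn-Tucker results with Lipschitz data see Kanzi [6].

Section 2 states the results, Section 3 gives the proofs and two counterexamples, and Section 4 is a summary.

## 2. Main results

**2.1. DIRECTIONAL DERIVATIVES AND GENERALIZED GRADIENTS.** Throughout, $X$ is a real Banach space. The space $V$ is Hausdorff and locally convex, and is an order complete vector lattice whose positive cone $V_+$ is closed and normal. Normality means that the origin has a base of neighborhoods $U$ such that $[u,v]\subset U$ whenever $u,v\in U$. We write $L_s(X,V)$ for the continuous linear mappings with the topology of pointwise convergence. Inequalities between mappings are pointwise.

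For $f:X\to V$ and $\lambda>0$ put
$$Q(x,\lambda,y)=\lambda^{-1}[f(x+\lambda y)-f(x)].$$
The following notions are those of [10].

DEFINITION 1. We call $f$ *order Lipschitz at* $\bar x$ if, for some neighborhoods $N$ of $\bar x$ and $W$ of $0$, some $\varepsilon>0$ and some $m,M\in V$,
$$m\le Q(x,\lambda,y)\le M\qquad(x\in N,\ 0<\lambda\le\varepsilon,\ y\in W).$$

DEFINITION 2. For such $f$, the *generalized directional derivative* is
$$f^\circ(\bar x;y)=\inf_r s_r(y),\qquad s_r(y)=\sup\{Q(x,\lambda,y):\|x-\bar x\|<r,\ 0<\lambda\le r\},$$
where $r>0$ is small enough for the supremum to exist. The *generalized gradient* is
$$\partial f(\bar x)=\{T\in L_s(X,V):T\le f^\circ(\bar x;\cdot)\}.$$

PROPOSITION 1. *If $f$ is order Lipschitz at $\bar x$, then $f^\circ(\bar x;\cdot):X\to V$ is well defined and sublinear, and there is $k\in V_+$ such that $f^\circ(\bar x;y)\le\|y\|k$ for all $y$.*

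PROPOSITION 2. *Every convex mapping $q_0:X\to V$ with $q_0(0)=0$ has a linear minorant.*

Proposition 2 is purely algebraic and asserts no continuity.

THEOREM 1. *Let $f:X\to V$ be order Lipschitz at $\bar x$. Then $\partial f(\bar x)$ is nonempty, convex, equicontinuous and closed in $L_s(X,V)$, and*
$$f^\circ(\bar x;y)=\max\{T(y):T\in\partial f(\bar x)\}\qquad(y\in X).\tag{2.1}$$
*It is compact in $L_s(X,V)$ whenever the order intervals of $V$ are compact.*

REMARK. In [10, Theorem 1] the mapping is also required to be *regular*, meaning that $f^\circ(\bar x;\cdot)$ is continuous. This always holds. Indeed, Proposition 1 places $f^\circ(\bar x;y)-f^\circ(\bar x;z)$ in $\|y-z\|[-k,k]$, and $V_+$ is normal.

**2.2. OPTIMALITY CONDITIONS.** Let $A\subset X$, $B\subset V$ and $g:X\to V$, and consider the problem
$$\text{minimize } f(x)\ \text{ over }\ S=\{x\in A:g(x)\in B\}.$$
From now on the objective $f$ is extended real-valued, and is finite and Lipschitz near $\bar x\in S$. The operator $g$ is order Lipschitz at $\bar x$.

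The *contingent cone* $K(S;\bar x)$ is the closed cone of all limits of vectors $d_n$ such that $\bar x+t_nd_n\in S$ for some positive $t_n\to0$. In $V$ it is defined in the same way with nets. All cones contain the origin. The polar $C^\circ$ consists of the continuous linear functionals that are nonpositive on $C$. Let $P$ be the closed convex hull of $K(B;g(\bar x))$, and set
$$J=\{d\in X:T(d)\in P\text{ for all }T\in\partial g(\bar x)\},$$
$$H^*=\{\mu\circ T:\mu\in P^\circ,\ T\in\partial g(\bar x)\}.$$
We call $H^*$ the *multiplier cone*. We write $\mu\partial g(\bar x)=\{\mu\circ T:T\in\partial g(\bar x)\}$, and $\overline{\operatorname{co}}$ for the weak\* closed convex hull in $X^*$.

THEOREM 2 (KUHN-TUCKER CONDITIONS). *Let $\bar x$ be a local minimum of $f$ on $S$, and let $G\subset X$ be a closed convex cone with $G\cap J\subset K(S;\bar x)$. Then*
$$0\in\partial f(\bar x)+\overline{\operatorname{co}}\,(H^*+G^\circ).\tag{2.2}$$
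*If, moreover, $H^*$ and $G^\circ+J^\circ$ are weak\* closed and $H^*$ is convex, then for some $\mu\in P^\circ$,*
$$0\in\partial f(\bar x)+\mu\partial g(\bar x)+G^\circ.\tag{2.3}$$

PROPOSITION 3. *Suppose that every $\mu\in P^\circ$ is nonnegative on $V_+$, as is the case when $B-V_+\subset B$. If $H^*$ is weak\* closed, then it is convex.*

REMARKS. 1. The constraint qualification in [10] is that $G\cap J$ be the closure of a convex subcone of $K(S;\bar x)$. This is equivalent to ours, since $K(S;\bar x)$ is closed and $G\cap J$ is a closed convex cone.

2. The statement in [10] does not require $H^*$ to be convex and does not name the topology on $X^*$. Its proof identifies $H^*$ with its bipolar, which is valid exactly when $H^*$ is convex and weak\* closed. Examples 1 and 2 show that convexity cannot be dropped and that norm closedness does not suffice.

3. By Proposition 3, the printed theorem, with weak\* closedness, holds as it stands for the inequality constraint $g(x)\le0$. It also holds for every $B$ when $\partial g(\bar x)$ is a single operator, since $H^*$ is then a linear image of $P^\circ$.

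## 3. Examples and proofs

**3.1. PROOFS FOR SECTION 2.1.** The first proof is the familiar scalar computation [1], together with a rescaling.

PROOF OF PROPOSITION 1. For $t>0$,
$$Q(x,\lambda,ty)=tQ(x,t\lambda,y),\qquad Q(x,\lambda,y+z)=Q(x+\lambda z,\lambda,y)+Q(x,\lambda,z).$$
Let $W$ contain the closed ball of radius $\delta>0$ about $0$, and put $k=\delta^{-1}\sup(M,-m,0)$. Rescaling $y\ne0$ to have norm $\delta$, the first identity gives
$$-\|y\|k\le Q(x,\lambda,y)\le\|y\|k\qquad(x\in N,\ \lambda\|y\|\le\delta\varepsilon).$$
This is also true for $y=0$. By order completeness, $p(y)=f^\circ(\bar x;y)$ exists and obeys the same bounds.

Fix $y,z,t$ and small $r,r'>0$. For all sufficiently small $\rho$ the two identities give
$$s_\rho(ty)\le ts_r(y),\qquad s_\rho(y+z)\le s_r(y)+s_{r'}(z).$$
Taking infima yields $p(ty)\le tp(y)$ and $p(y+z)\le p(y)+p(z)$. Replacing $(t,y)$ by $(t^{-1},ty)$ turns the first inequality into an equality. ∎

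PROOF OF PROPOSITION 2. Consider the convex mappings $q\le q_0$ with $q(0)=0$. Each satisfies $q(x)\ge-q(-x)\ge-q_0(-x)$, so a nonempty chain of them has a pointwise infimum $u\le q_0$, with $u(0)=0$. If $q,q'$ are in the chain and $0<t<1$, convexity of the smaller one gives
$$u(tx+(1-t)z)\le tq(x)+(1-t)q'(z).$$
Taking infima over $q$ and $q'$ shows that $u$ is convex. By Zorn's lemma the family has a minimal member $T$.

For $0<t\le1$, the mapping $x\mapsto t^{-1}T(tx)$ is convex, vanishes at $0$, and lies below $T$ by convexity. It therefore equals $T$. Thus $T$ is positively homogeneous and, being convex, subadditive.

For $z\in X$, the mapping $x\mapsto T(z+x)-T(z)$ is convex, vanishes at $0$, and lies below $T$ by subadditivity. It too equals $T$. Thus $T$ is additive, and hence linear. ∎

PROOF OF THEOREM 1. Put $p=f^\circ(\bar x;\cdot)$. By Proposition 1, applied at $y$ and $-y$, every linear $T\le p$ satisfies
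$$-\|y\|k\le T(y)\le\|y\|k.$$
By normality these mappings are equicontinuous (compare [10, Proposition 4]). So $\partial f(\bar x)$ is the set of *all* linear minorants of $p$. This set is convex, and it is closed in the product space $V^X$ because $V$ is Hausdorff and $V_+$ is closed. It lies in $\prod_{y\in X}[-\|y\|k,\|y\|k]$, so by Tychonoff's theorem it is compact when order intervals are compact.

Given $y$, apply Proposition 2 to $q_0(x)=p(y+x)-p(y)$. Since $q_0\le p$, the resulting linear mapping $T$ belongs to $\partial f(\bar x)$. Since $T(-y)\le q_0(-y)=-p(y)$, we have $T(y)=p(y)$. This proves nonemptiness and (2.1). ∎

**3.2. EXAMPLES AND PROOFS FOR SECTION 2.2.** We use the strong separation theorem [3, V.2.10] in the following form.

(S) *In a Hausdorff locally convex space, let $C$ be a closed convex cone and $D$ a nonempty compact convex set disjoint from $C$. Then some continuous linear functional is nonpositive on $C$ and strictly positive on $D$.*

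When $D$ is a point, this is the bipolar theorem: $c\in C$ if and only if every member of $C^\circ$ is nonpositive at $c$. Applied to $P$, it gives
$$J=\{d\in X:h(d)\le0\text{ for all }h\in H^*\}.\tag{3.1}$$
Recall also that the weak\* continuous linear functionals on $X^*$ are the evaluations at points of $X$.

PROOF OF THEOREM 2. By Theorem 1 with $V=\mathbb R$, which involves only values of $f$ near $\bar x$, the set $\partial f(\bar x)$ is nonempty, convex and weak\* compact. Since $\partial g(\bar x)\ne\varnothing$, we have $0\in H^*$, so the cone $C=\overline{\operatorname{co}}\,(H^*+G^\circ)$ contains both $H^*$ and $G^\circ$.

Suppose (2.2) fails. Applying (S) to $C$ and $-\partial f(\bar x)$, we obtain $d\in X$ with
$$c(d)\le0\quad(c\in C),\qquad \xi(d)<0\quad(\xi\in\partial f(\bar x)).$$
By (2.1), the second condition says that $f^\circ(\bar x;d)<0$. By (3.1) and the bipolar theorem for $G$, the first gives $d\in G\cap J\subset K(S;\bar x)$. Choose $d_n\to d$ and positive $t_n\to0$ with $\bar x+t_nd_n\in S$. If $L$ is a Lipschitz constant for $f$ near $\bar x$, then for large $n$,
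$$0\le\frac{f(\bar x+t_nd_n)-f(\bar x)}{t_n}\le Q(\bar x,t_n,d)+L\|d_n-d\|.$$
Hence $f^\circ(\bar x;d)\ge0$, a contradiction. This proves (2.2).

Under the further hypotheses, (3.1) and the bipolar theorem give $H^*=J^\circ$. Thus $H^*+G^\circ$ is already weak\* closed and convex, and (2.2) gives (2.3). ∎

PROOF OF PROPOSITION 3. If $B-V_+\subset B$, then $-V_+\subset K(B;g(\bar x))$, so the members of $P^\circ$ are indeed nonnegative on $V_+$.

Since $H^*$ is a cone, it suffices to show that it contains $h=\mu_1\circ T_1+\mu_2\circ T_2$ whenever $\mu_i\in P^\circ$ and $T_i\in\partial g(\bar x)$. Put $\mu=\mu_1+\mu_2$, and let $C$ be the weak\* closure of the convex cone $\bigcup_{t\ge0}t\mu\partial g(\bar x)$. Then $C\subset H^*$. Given $d\in X$, use (2.1) to choose $T\in\partial g(\bar x)$ with $T(d)=g^\circ(\bar x;d)$. Then $T_i(d)\le T(d)$, so $h(d)\le\mu(T(d))$. Consequently $h(d)\le0$ whenever all members of $C$ are nonpositive at $d$. The bipolar theorem gives $h\in C$. ∎

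EXAMPLE 1 (convexity cannot be dropped). Take $X=A=G=\mathbb R^2$, $V=\mathbb R$, $B=\{0\}$ and
$$f(x)=x_2,\qquad g(x)=\max\{0,\,x_1+|x_2|\}+x_1^2+x_2^2.$$
Then $S=\{0\}$, so $\bar x=0$ is a minimum. The first term of $g$ is sublinear, and the quadratic part is smooth with zero derivative at $0$. Hence $g^\circ(0;y)=\max\{0,y_1+|y_2|\}$, and $\partial g(0)$ is the triangle with vertices $(0,0)$, $(1,1)$ and $(1,-1)$. Since $P=\{0\}$ and $P^\circ=\mathbb R$,
$$G\cap J=J=\{0\}=K(S;0),\qquad G^\circ+J^\circ=\mathbb R^2,\qquad H^*=\{(a,b):|b|\le|a|\}.$$
In particular $H^*$ is closed, and every printed hypothesis of [10, Theorem 2] holds. But $\partial f(0)=\{(0,1)\}$, $G^\circ=\{0\}$ and $(0,-1)\notin H^*$. So (2.3) fails for every $\mu$.

Here the multipliers of each sign generate a convex cone, but the union of the two cones is not convex. Compare the quasidifferential conditions of Dolgopolik [2], in which each equality constraint receives two multipliers.

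EXAMPLE 2 (norm closedness does not suffice). Take $X=A=G=\ell^1$, and let $V$ be the product of copies of $\mathbb R$ indexed by the elements of $c_0\subset\ell^\infty=X^*$, with the product topology and order. Put
$$B=-V_+,\qquad g(x)=(a(x))_{a\in c_0},\qquad f(x)=\sum_n x_n.$$
The linear mapping $g$ is order Lipschitz, with $W$ the unit ball and $M=-m=(\|a\|)_{a\in c_0}$, and $\partial g(0)=\{g\}$. We have $S=J=\{0\}$ and $G^\circ+J^\circ=X^*$. The cone $P^\circ$ consists of the finite nonnegative combinations of coordinate functionals, so $H^*=c_0$, which is convex and norm closed. Yet (2.3) at $\bar x=0$ would require $(-1,-1,\dots)\in c_0$.

## 4. Summary

A minimal convex mapping that vanishes at the origin is unchanged by rescaling and by recentering, and is therefore linear. Together with the bound $f^\circ(\bar x;y)\le\|y\|k$, this proves all of [10, Theorem 1] without assuming regularity. Separation then gives (2.2) under the constraint qualification of Theorem 2. The multiplier rule (2.3) follows when $H^*$ and $G^\circ+J^\circ$ are weak\* closed and $H^*$ is convex. The convexity assumption is redundant for inequality constraints, but it cannot be dropped for nonsmooth equality constraints.
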